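\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\kc}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\saw}{saw}

\title{On the joint large deviations of Kendall's tau and Spearman's rho and the phase transitions of Mallows' two-parameter model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact region $\Omega$ of Kendall's $\tau$ and Spearman's $\rho$ tells which pairs of values can occur. We ask how many rankings produce a given pair. By reducing the question to a variational problem on the circle, we determine the exponential order of this number exactly on an explicit part of $\Omega$ that covers at least $4/7$ of its area. In the interior of this part a typical ranking has one of exactly two limit shapes, and on the curves that bound it inside $\Omega$ the rate function is not analytic. The key is a sharp form of Daniels' inequality in terms of mutual information. We also study Mallows' two-parameter model, in which a ranking of $N$ objects has weight $\exp N(\alpha\tau+\beta\rho)$. We show that it has no phase transition for $\alpha\beta\ge0$. We solve it exactly on the line $(\alpha,\beta)=(3t,-2t)$, where a continuous symmetry is broken for $|t|>\pi^2/6$. Finally, the shape of $\Omega$ forces infinitely many curves of first-order transitions at large parameters of opposite sign.
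\end{abstract}

\section{Introduction}
The agreement of two rankings is usually summarized by Kendall's $\tau$ or by Spearman's $\rho$. If $(U,V)$ and $(U',V')$ are independent random vectors whose distribution function is the copula $A$, the two coefficients are
\[
\tau(A)=\mathbb{E}\big(\sgn(U-U')\sgn(V-V')\big),\qquad \rho(A)=12\,\mathbb{E}(UV)-3 .
\]
They cannot vary freely. \citet{Dan} proved
\begin{equation}\label{daniels}
|3\tau-2\rho|\le 1,
\end{equation}
\citet{DS} added two quadratic bounds, and \citet{SPT} found the exact region $\Omega$ of all pairs $(\tau(A),\rho(A))$. Its boundary consists of two segments, on which (\ref{daniels}) is an equality, and two infinite chains of arcs, which bend inwards and meet at the points $\pm(1-\frac2n,1-\frac2{n^2})$. The exact regions of all other pairs of classical concordance coefficients have been found since, see \citet{ARS}.

An exact region records whether a pair of values occurs, but not how often. The number of permutations of length $N$ whose $(\tau,\rho)$ is close to $(x,y)$ has the order
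\[
N!\,e^{-N I(x,y)},
\]
where the \emph{rate function} $I$ is infinite outside $\Omega$. The dual object is the two-parameter ranking model of \citet{Mal}, which gives a permutation the weight $\exp N(\alpha\tau+\beta\rho)$.

Both one-parameter submodels are well understood. For $\beta=0$ the random permutation converges to a Frank copula \citep{Sta,SW}, and for $\alpha=0$ to the unique solution of a matrix scaling problem \citep{Muk}. Neither has a phase transition. \citet{KKRW} gave the variational principle for general pattern constraints, solved it for a family of constraints which does not include $\rho$, and found a phase transition for the patterns $123$ and $321$. \citet{BDMW} proved uniqueness of the limit for small parameters, and found a transition in the Kendall model when the uniform reference measure is replaced by another one. See \citet{BFW} for a survey. As far as we know, $I$ has not been computed on any open set, and no phase transition has been established for Mallows' original model.

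In this paper we derive an explicit function $J$ (eq.~(\ref{defJ})) and prove that the mutual information $H$ of every copula with $|3\tau-2\rho|<1$ fulfils
\begin{equation}\label{introineq}
H\;\ge\; J(|3\tau-2\rho|)\;\ge\;\frac{\pi^2}{6}\,|3\tau-2\rho| .
\end{equation}
The first inequality is sharp at every level (Theorem \ref{entropic}). Each positive level has a whole circle of extremal copulas, and $\rho$ varies along this circle. As a result, one inequality determines the rate function on a two-dimensional set:
\[
I(x,y)=J(|3x-2y|)\qquad\text{for }(x,y)\in\Omega^*,
\]
where $\Omega^*$ is explicit and covers at least $4/7$ of the area of $\Omega$ (Theorem \ref{main}). For Mallows' model we obtain three results.
\begin{itemize}
\item On the line $(\alpha,\beta)=(3t,-2t)$ the model is exactly solvable. For $|t|>\pi^2/6$ the limit of the permutation is random, and the free energy has a kink across the line (Theorem \ref{line}).
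\item If $\alpha\beta\ge0$ or $|\alpha|<2$, the limit is unique and the free energy is analytic (Theorem \ref{unique}).
\item Each arc of the boundary of $\Omega$ produces, for sufficiently large parameters, its own curve of first-order transitions (Theorem \ref{cascade}). On these curves transposition chains mix exponentially slowly.
\end{itemize}
We do not obtain a closed formula for $I$ outside $\Omega^*$, and parts of the phase diagram remain open (Section 6).

Several ingredients are due to others. The quantity $3\tau-2\rho$ is the circular rank correlation of \citet{FL}, whose null distribution was studied through its spectral expansion by \citet{SJF}. The equation that we meet on the circle is the one-dimensional mean field equation \citep{RT}, and the monotonicity of its period is known from the Lotka--Volterra system \citep{Rot,Wal}. Lemma \ref{calib} extends the description of entropy by insertion measures in \citet{KKRW}. The passage from the corners of a feasible region to distinct phases parallels the work of \citet{YRF} on exponential random graphs.

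Section 2 fixes notation and recalls the variational principle. Section 3 solves the problem on the circle and states the main result, which is proved in Section 4. Section 5 treats Mallows' model, and Section 6 lists open questions. Three technical proofs are placed in the Appendix.

\section{Notation and Preliminaries}
We write $\kc$ for the set of bivariate copulas. It is compact in the uniform metric $d_\infty$, and $\tau$ and $\rho$ are continuous on it \citep{Ne}. The measure of $A\in\kc$ is $\mu_A$, the independence copula is $\Pi$, and $\lambda_2$ is planar Lebesgue measure. Integrals without a stated measure are Lebesgue integrals over $[0,1]$ or $[0,1]^2$. We put
\[
\chi=3\tau-2\rho,\qquad H(A)=\int g\log g\quad\text{if $A$ has density $g$},
\]
and $H(A)=\infty$ if $A$ has no density. The functional $H$ is nonnegative, convex and lower semicontinuous.

For a permutation $\pi\in\sigma_N$, let $A_\pi$ be the copula with density $N$ on the squares $(\frac{i-1}N,\frac iN)\times(\frac{\pi(i)-1}N,\frac{\pi(i)}N)$. Then $\tau(A_\pi)$ and $\rho(A_\pi)$ are the usual sample coefficients multiplied by $1-N^{-1}$ and $1-N^{-2}$, respectively. We use the following result of \citet{Tra}, see also \citet{Muk} and \citet{KKRW}.

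\begin{thm}\label{ldp}
If $\pi$ is uniform on $\sigma_N$, then $A_\pi$ satisfies a large deviation principle on $(\kc,d_\infty)$ with speed $N$ and rate function $H$.
\end{thm}

By the contraction principle \citep{DZ}, the pair $(\tau(A_\pi),\rho(A_\pi))$ has the rate function
\begin{equation}\label{defI}
I(x,y)=\min\{H(A):\ \tau(A)=x,\ \rho(A)=y\},
\end{equation}
with $\min\emptyset=\infty$. Explicitly, let $\sigma_N(x,y;\epsilon)$ be the set of all $\pi$ for which this pair is at distance less than $\epsilon$ from $(x,y)$. Then
\[
\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac1N\log\frac{|\sigma_N(x,y;\epsilon)|}{N!}=-I(x,y),
\]
and the same holds with $\liminf$. We call the minimizers in (\ref{defI}) the \emph{limit shapes} at $(x,y)$.

\emph{Mallows' model} is the distribution $P^N_{\alpha,\beta}(\pi)\propto\exp N(\alpha\tau(A_\pi)+\beta\rho(A_\pi))$ on $\sigma_N$. Its \emph{free energy} is the convex function
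\[
F(\alpha,\beta)=\max_{A\in\kc}\F(A),\qquad \F=\alpha\tau+\beta\rho-H .
\]
By Varadhan's lemma, $F$ is the limit of $N^{-1}\log$ of the average weight. Under $P^N_{\alpha,\beta}$ the copula $A_\pi$ satisfies a large deviation principle with rate function $F(\alpha,\beta)-\F$, so it concentrates on the \emph{maximizers} of $\F$. Limits of maximizers along convergent parameters are maximizers. The one-sided partial derivatives of $F$ are the extreme values of $\tau$, respectively $\rho$, over the maximizers. A \emph{first-order transition} is a point where $F$ is not differentiable.

The reflection $(u,v)\mapsto(u,1-v)$ preserves $H$ and changes the signs of $\tau$ and $\rho$. Hence $I$ and $F$ are even, and every statement below has a mirror image.

\section{A problem on the circle and the function $J$}
Let $\T=\mathbb{R}/\mathbb{Z}$ and let $\kappa$ be the $1$-periodic function with $\kappa(s)=1-6s(1-s)$ on $[0,1]$. It is even, has mean zero, and fulfils $\kappa''=12-12\delta_0$. Note that $\kappa(s)$ is Spearman's $\rho$ of the rotation $V=U+s \pmod 1$. For real $f\in L^1(\T)$ put
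\[
\E(f)=\iint\kappa(s-s')f(s)f(s')\,ds\,ds'=\frac3{\pi^2}\sum_{n\ne0}\frac{|\hat f(n)|^2}{n^2}.
\]
For probability densities $f$ put $h(f)=\int f\log f$. For $t>0$ consider
\begin{equation}\label{circle}
\Psi(t)=\max_f\ \big(t\E(f)-h(f)\big).
\end{equation}
The maximum exists, because $\E$ is weakly continuous on probability measures and $h$ is lower semicontinuous.

The solution involves the oscillator $w''=1-e^w$. For $E>0$ let $w_E$ be the solution with energy
\[
\tfrac12w'^2+e^w-1-w=E
\]
that has its maximum at $0$. It is even and periodic, and it decreases strictly over the first half period. Let $w_-<0<w_+$ be the two roots of $e^w-1-w=E$. The period, and the area enclosed by the orbit, are
\[
T=T(E)=\int_{w_-}^{w_+}\frac{\sqrt2\,dw}{\sqrt{E+1+w-e^w}},\qquad S=S(E)=\int_0^{T}w_E'^{\,2}=\int_0^ET(E')\,dE' .
\]
The next lemma is known. A short proof is included in the Appendix.

\begin{lem}\label{period}
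$T$ is continuous and strictly increasing, and $T(E)=2\pi\big(1+E/12+O(E^2)\big)$ as $E\to0$.
\end{lem}

Define $f_E(s)=\exp w_E(Ts)$. Integrating the differential equation over one period shows that $f_E$ is a probability density on $\T$. Set
\[
t(E)=\frac{T^2}{24},\qquad c(E)=\frac{12S}{T^3},\qquad R_E(s)=\frac{12}{T^2}\Big(w_E(Ts)+E-\frac{S}{2T}\Big).
\]

\begin{lem}\label{onedim}
For $0<t\le\pi^2/6$ the only maximizer in (\ref{circle}) is $f=1$. Every $t>\pi^2/6$ equals $t(E)$ for exactly one $E$, and the maximizers are then the translates of $f_E$. Moreover
\begin{equation}\label{values}
\kappa*f_E=R_E,\qquad \E(f_E)=c(E),\qquad h(f_E)=\frac{3S}{2T}-E,
\end{equation}
and $c$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$.
\end{lem}
\begin{proof}
Let $f$ be a maximizer. Since $\E$ is convex, $f$ also maximizes $\tilde f\mapsto 2t\int(\kappa*f)\tilde f-h(\tilde f)$. By the Gibbs principle, $f$ is proportional to $\exp(2t\,\kappa*f)$. So $\phi=\log f$ is twice continuously differentiable and
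\[
\phi''=24t(1-e^\phi).
\]
Suppose that $\phi$ is not constant and has minimal period $1/j$. The density $s\mapsto f(s/j)$ has the same value of $h$ and $j^2$ times the value of $\E$, so $j=1$. Hence $f$ is a translate of some $f_E$ with $T(E)^2=24t$. By Lemma \ref{period} this requires $t>\pi^2/6$, and it determines $E$. Conversely, for $t>\pi^2/6$ the constant density is not a maximizer, because $f=1+\epsilon\cos2\pi s$ gives
\[
t\E(f)-h(f)=\Big(\frac{3t}{2\pi^2}-\frac14\Big)\epsilon^2+O(\epsilon^3).
\]

Let a bar denote the average over one period, and write $w=w_E$. We have $\overline{w'^2}=S/T$ and $\overline{e^w}=1$, so the energy relation gives $\overline w=S/(2T)-E$. Thus $R_E$ has mean zero. Since also $R_E''=12(1-f_E)$, we get $R_E=\kappa*f_E$. It follows that
\begin{equation}\label{dirichlet}
\E(f_E)=\int R_E\,(f_E-1)=\frac1{12}\int R_E'^{\,2}=\frac{12S}{T^3}.
\end{equation}
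Furthermore $h(f_E)=\overline{w(1-w'')}=\overline w+\overline{w'^2}$, which completes (\ref{values}).

If $c(E)=c(E')$, the optimality of both densities forces $h(f_E)=h(f_{E'})$. Then $f_{E'}$ is a maximizer for $t(E)$, so $E=E'$. Hence the continuous function $c$ is injective. It tends to $0$ as $E\to0$. As $E\to\infty$ we have $t=t(E)\to\infty$ and $1>c(E)\ge\Psi(t)/t\to\sup\E=1$.
\end{proof}

We can now define $J:[0,1)\to[0,\infty)$ by $J(0)=0$ and
\begin{equation}\label{defJ}
J\Big(\frac{12S}{T^3}\Big)=\frac{3S}{2T}-E\qquad(E>0).
\end{equation}
By Lemma \ref{onedim}, $J(c)=\sup_{t>0}(tc-\Psi(t))$. In particular $J$ is convex and increasing, and $J(c)\ge\pi^2c/6$. Lemma \ref{period} gives $J(c)/c\to\pi^2/6$ as $c\to0$.

For $s\in\T$ let $A_{E,s}$ be the copula with density $f_E(v-u-s)$. It is a mixture of rotations, so (\ref{values}) yields
\begin{equation}\label{rhoshift}
\rho(A_{E,s})=R_E(s),\qquad H(A_{E,s})=J(c(E)).
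\end{equation}
The function $R_E$ is even and decreases strictly on $[0,\frac12]$, from $\rho_+(E)$ to $\rho_-(E)$, where
\[
\rho_\pm(E)=\frac{12}{T^2}\Big(w_\pm+E-\frac S{2T}\Big).
\]
Finally, put
\[
\Omega^*_+=\bigcup_{E>0}\big\{(x,y):\ 3x-2y=c(E),\ \rho_-(E)\le y\le\rho_+(E)\big\},\qquad \Omega^*=\Omega^*_+\cup(-\Omega^*_+).
\]
The following two theorems are the main result.

\begin{thm}\label{entropic}
Every copula $A$ with $|\chi(A)|<1$ fulfils $H(A)\ge J(|\chi(A)|)$. We have $\chi(A_{E,s})=c(E)$, and among the copulas with $\chi=c(E)$ equality holds exactly for the $A_{E,s}$, $s\in\T$.
\end{thm}

\begin{thm}\label{main}
Let $0<3x-2y<1$, and let $E$ be given by $c(E)=3x-2y$.
\begin{enumerate}
\item[(i)] If $\rho_-(E)\le y\le\rho_+(E)$, then $I(x,y)=J(3x-2y)$. Otherwise $I(x,y)>J(3x-2y)$.
\item[(ii)] If $\rho_-(E)<y<\rho_+(E)$, there are exactly two limit shapes, namely $A_{E,s}$ and its transpose $A_{E,-s}$, where $R_E(s)=y$. For every small $\eta>0$ there is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and $\pi$ uniform on $\sigma_N(x,y;\epsilon)$, the probability that $A_\pi$ lies within $\eta$ of a given one of them tends to $\frac12$.
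\item[(iii)] If $y=\rho_\pm(E)$, then $(x,y)$ is an interior point of $\Omega$, and $I$ is finite near $(x,y)$ but not real-analytic there.
\end{enumerate}
Moreover $\Omega^*\subseteq\Omega$ and $\lambda_2(\Omega^*)\ge\frac23\ge\frac47\lambda_2(\Omega)$.
\end{thm}

\section{Proof of the main theorem}
The proof has three steps. We first write $\chi$ as a translation invariant quadratic form on the torus. We then bound this form by one-dimensional forms of the rows and columns of the density, which proves Theorem \ref{entropic}. The last step derives Theorem \ref{main}.

\medskip
\emph{Step 1: A quadratic form on the torus.} Let $\saw$ be the odd $1$-periodic function with $\saw(s)=1-2s$ on $(0,1)$. For a signed measure or density $\nu$ on $[0,1]^2$ put
\[
X(\nu)=\iint\saw(u-u')\saw(v-v')\,d\nu(u,v)\,d\nu(u',v').
\]
For $|s|<1$ we have $\sgn s=\saw s+2s$. Insert this into the definition of $\tau$. The mixed terms vanish: $\saw(U-U')$ has conditional mean zero given $(U,V)$, and also given $(U',V')$, and the same holds for $\saw(V-V')$. Since $4\,\mathbb{E}((U-U')(V-V'))=\frac23\rho$, we obtain
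\begin{equation}\label{chiX}
\chi(A)=3X(\mu_A).
\end{equation}
In particular, $\chi$ is invariant under rotations of either coordinate.

\medskip
\emph{Step 2: Rows and columns.}
\begin{lem}\label{decouple}
Let $g$ be a copula density or the difference of two copula densities. Then
\begin{equation}\label{rows}
3\,|X(g)|\le\frac12\int\E(g(u,\cdot))\,du+\frac12\int\E(g(\cdot,v))\,dv .
\end{equation}
The right-hand side equals $3X(g)$ if and only if $g(u,v)$ is a.e.\ a function of $v-u \pmod 1$.
\end{lem}
\begin{proof}
Let $\hat g(m,n)$ be the Fourier coefficients of $g$ on $\T^2$. The margins of $g$ are constant, so $\hat g(m,0)=\hat g(0,n)=0$ for $m,n\ne0$. The $n$-th Fourier coefficient of $g(u,\cdot)$ is a bounded function of $u$, and likewise for columns. By Parseval's identity the right-hand side of (\ref{rows}) is therefore finite and equal to
\[
\frac3{2\pi^2}\sum_{m,n\ne0}\Big(\frac1{m^2}+\frac1{n^2}\Big)|\hat g(m,n)|^2 .
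\]
The Fourier series $\sum_{m\ne0}e^{2\pi ims}/(\pi im)$ of $\saw$ converges boundedly. Hence
\[
3X(g)=-\frac3{\pi^2}\sum_{m,n\ne0}\frac{|\hat g(m,n)|^2}{mn},
\]
and the sum converges absolutely. The right-hand side of (\ref{rows}) minus $\pm3X(g)$ is thus
\[
\frac3{2\pi^2}\sum_{m,n\ne0}\Big(\frac1m\pm\frac1n\Big)^2|\hat g(m,n)|^2\ge0 .
\]
For the upper sign this vanishes exactly when $\hat g$ is supported on $m+n=0$.
\end{proof}

Let $A$ have density $g$ and $H(A)<\infty$. Almost all rows and columns of $g$ are probability densities, and
\[
H(A)=\int h(g(u,\cdot))\,du=\int h(g(\cdot,v))\,dv .
\]
So entropy splits in the same way as the bound (\ref{rows}). For every $t>0$ we get
\begin{equation}\label{key}
t\chi(A)-H(A)\le\frac12\int(t\E-h)(g(u,\cdot))\,du+\frac12\int(t\E-h)(g(\cdot,v))\,dv\le\Psi(t).
\end{equation}
Equality holds throughout if and only if $g(u,v)=f(v-u)$ for a maximizer $f$ of (\ref{circle}).

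\begin{proof}[Proof of Theorem \ref{entropic}]
By reflection we may assume $\chi(A)=c(E)>0$. Taking $t=t(E)$ in (\ref{key}) gives $H(A)\ge tc(E)-\Psi(t)=J(c(E))$. By Lemma \ref{onedim}, equality holds exactly for the densities $f_E(v-u-s)$. For these, Lemma \ref{decouple} gives $\chi=\E(f_E)=c(E)$.
\end{proof}

\emph{Step 3: The rate function.}
\begin{proof}[Proof of Theorem \ref{main}]
(i) The minimum in (\ref{defI}) is attained whenever it is finite. By Theorem \ref{entropic} it is at least $J(c(E))$, with equality if and only if $\rho(A_{E,s})=y$ for some $s$. By (\ref{rhoshift}) this means $\rho_-(E)\le y\le\rho_+(E)$. In particular $\Omega^*\subseteq\Omega$.

(ii) The equation $R_E(s)=y$ has exactly two solutions $\pm s$ in $\T$. The corresponding copulas are distinct because $f_E$ has minimal period $1$, and they are transposes because $f_E$ is even.

Consider the copulas at distance at least $\eta$ from both, whose $(\tau,\rho)$ lies in the closed $\epsilon$-ball around $(x,y)$. By compactness and lower semicontinuity, the infimum of $H$ over this set exceeds $I(x,y)$ once $\epsilon$ is small. By Theorem \ref{ldp} its conditional probability tends to $0$. The two remaining neighbourhoods have equal probability, since $\pi\mapsto\pi^{-1}$ preserves $\sigma_N(x,y;\epsilon)$ and transposes $A_\pi$.

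(iii) Let $A=A_{E,s}$ with $s\in\{0,\frac12\}$. Perturb its density, which is positive and continuous, by a continuous function $\delta$ with zero margins. The differential of $(\tau,\rho)$ is
\[
\delta\mapsto\Big(8\int A\,\delta,\ 12\int uv\,\delta\Big).
\]
If this map were not onto $\mathbb{R}^2$, a nontrivial combination of $A(u,v)$ and $uv$ would have the form $p(u)+q(v)$, and the density of $A$ would be constant. So, by the inverse function theorem, all points near $(x,y)$ are attained by copulas with bounded density.

On the line $3x-2y=c(E)$ the function $I$ is constant on one side of $(x,y)$ and strictly larger on the other. Hence it is not analytic at $(x,y)$.

It remains to estimate the area. On $[0,\frac12]$ the function $-R_E'$ is nonnegative, and it is concave because its derivative $12(f_E-1)$ decreases. Favard's inequality \citep{Fav} states that the mean square of a nonnegative concave function on an interval is at most $\frac43$ times the square of its mean. Together with (\ref{dirichlet}) it gives
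\[
c(E)=\frac16\int_0^{1/2}R_E'^{\,2}\le\frac16\cdot\frac83\,\big(\rho_+(E)-\rho_-(E)\big)^2,
\]
that is, $\rho_+(E)-\rho_-(E)\ge\frac32\sqrt{c(E)}$. In the coordinates $(c,y)$ the area element is $\frac13\,dc\,dy$. Therefore
\[
\lambda_2(\Omega^*)\ge\frac23\int_0^1\frac32\sqrt c\,dc=\frac23 .
\]
The classical inequalities give $\lambda_2(\Omega)\le\frac76$, see \citet{SPT}.
\end{proof}

\begin{cor}
For $\pi$ uniform on $\sigma_N$ and $0<c<1$ we have $N^{-1}\log\mathbb{P}(\chi(A_\pi)\ge c)\to-J(c)$.
\end{cor}
\begin{proof}
By (\ref{key}), $H\ge J(c)$ on the closed set $\{\chi\ge c\}$. The copulas $A_{E,s}$ with $c(E)\downarrow c$ show that the infimum of $H$ over the open set $\{\chi>c\}$ is $J(c)$. Apply Theorem \ref{ldp}.
\end{proof}

\section{Additional related results: Mallows' model}
\subsection{The exactly solvable line}
\begin{thm}\label{line}
Let $(\alpha,\beta)=(3t,-2t)$ with $t\ge0$. If $t\le\pi^2/6$, then $F=0$ and $\Pi$ is the only maximizer. If $t=t(E)>\pi^2/6$, then the following hold.
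\begin{enumerate}
\item[(i)] $F=E-S/T$, and the maximizers are the copulas $A_{E,s}$, $s\in\T$.
\item[(ii)] Under $P^N_{\alpha,\beta}$, the copula $A_\pi$ converges in distribution to $A_{E,\Theta}$, where $\Theta$ is uniform on $\T$.
\item[(iii)] The right and left derivatives of $F$ with respect to $\beta$ are $\rho_+(E)$ and $\rho_-(E)$. As $t\downarrow\pi^2/6$, their difference is asymptotic to $36\sqrt2\,\pi^{-3}(t-\pi^2/6)^{1/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
The case $t=0$ is trivial. For $t>0$, the value of $F$ and the maximizers follow from (\ref{key}), its equality case, and Lemma \ref{onedim}.

By (\ref{chiX}), the law of $A_\pi$ is invariant under rotation of the second coordinate by multiples of $1/N$. Every limit law is therefore invariant under all rotations and is carried by $\{A_{E,s}:s\in\T\}$. This proves (ii).

The derivatives in (iii) are given by (\ref{rhoshift}), and their difference is $12(w_+-w_-)/T^2$. As $E\to0$ we have $w_\pm\sim\pm\sqrt{2E}$, and Lemma \ref{period} gives $t(E)-\pi^2/6\sim\pi^2E/36$.
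\end{proof}

\subsection{Absence of phase transitions}
\begin{thm}\label{unique}
There is an open set containing
\[
\{\alpha\beta\ge0\}\ \cup\ \{|\alpha|<2\}\ \cup\ \{(3t,-2t):|t|<\pi^2/6\}
\]
on which the maximizer is unique and $F$ is real-analytic. On this set $A_\pi$ converges in probability to the maximizer.
\end{thm}

For positive functions put
\[
D(g_1|g)=\int\Big(g_1\log\frac{g_1}g-g_1+g\Big).
\]
This is nonnegative, and it vanishes only if $g_1=g$ a.e. If $\delta$ is the difference of two copula densities and $\Delta(u,v)=\int_0^u\int_0^v\delta$, then
\begin{equation}\label{XDelta}
X(\delta)=4\int\Delta\,\delta .
\end{equation}
Indeed, both sides are the second-order term of $\tau$ in the direction $\delta$: the left side by (\ref{chiX}), the right side by the formula $\tau(A)=4\int A\,d\mu_A-1$. The next lemma is proved in the Appendix.

\begin{lem}\label{EL}
Let $A$ be a maximizer at $(\alpha,\beta)$.
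\begin{enumerate}
\item[(i)] $A$ has a density of the form
\[
g(u,v)=\exp\big(8\alpha A(u,v)+12\beta uv+p(u)+q(v)\big),\qquad p,q\in C^1[0,1].
\]
Every copula $A_1$ with a continuous positive density $g_1$ fulfils
\begin{equation}\label{gap}
\F(A)-\F(A_1)=D(g_1|g)-\alpha X(g_1-g).
\end{equation}
\item[(ii)] Suppose that $A$ is the only maximizer, and that $Q(\delta):=\int\delta^2/g-2\alpha X(\delta)>0$ for every continuous $\delta\ne0$ with zero margins. Then near $(\alpha,\beta)$ the maximizer is unique and $F$ is real-analytic.
\end{enumerate}
\end{lem}

The form $X$ is indefinite, so $\F$ is not concave in general. The following identity takes the place of concavity. Subscripts $u,v$ denote partial derivatives.

\begin{lem}\label{calib}
Let $A,g,A_1,g_1$ be as in Lemma \ref{EL}(i), and let $\theta=4\alpha\ne0$. Put $\Delta=A_1-A$, $G=A_v$, $G_1=(A_1)_v$, and, for $u>0$,
\[
r=\frac gG,\qquad \tilde g=r\,G_1e^{\theta\Delta},\qquad \omega(u,v)=\frac{g(u,v)}{G(u,v)^2}\int_0^u(u-u')\,g(u',v)\,du' .
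\]
Then
\begin{equation}\label{identity}
\F(A)-\F(A_1)=D(g_1|\tilde g)+\frac{3\beta}{\alpha}\int\omega\,\big(e^{\theta\Delta}-1-\theta\Delta\big).
\end{equation}
\end{lem}
\begin{proof}
Both $G/u$ and $G_1/u$ are bounded above and away from zero. So $\tilde g$ and $\omega$ are positive and bounded. Lemma \ref{EL}(i) gives
\[
g_v=g\,(2\theta G+12\beta u+q').
\]
Integrating in $u$ and using $G_u=g$, we obtain
\[
G_v=\theta G^2+12\beta\int_0^uu'g(u',v)\,du'+q'G .
\]
In $r_v=g_v/G-gG_v/G^2$ the unknown function $q'$ cancels, and we are left with
\begin{equation}\label{rv}
r_v=\theta g+12\beta\omega .
\end{equation}

Now $\tilde g=ge^{\theta\Delta}+\theta^{-1}r\,(e^{\theta\Delta}-1)_v$, and $\Delta$ vanishes on the boundary of the square. Integration by parts in $v$ and (\ref{rv}) yield
\begin{equation}\label{mass}
\int\tilde g=1-\frac{12\beta}\theta\int\omega\,(e^{\theta\Delta}-1).
\end{equation}

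For each $v$ we have $\int g_1\log G_1\,du=\int_0^1\log s\,ds=\int g\log G\,du$. Moreover $\Delta_v=O(u)$ and $\Delta_v(1,v)=0$. Integrating by parts first in $u$ and then in $v$, we get
\[
\int g_1\log\frac G{G_1}=\int\Delta_{uv}\log G=-\int\Delta_v\,r=\int\Delta\,r_v=\theta\int g\Delta+12\beta\int\omega\Delta .
\]
Since $g_1/\tilde g=(g_1/g)(G/G_1)e^{-\theta\Delta}$, it follows that
\[
\int g_1\log\frac{g_1}{\tilde g}=D(g_1|g)-\theta\int\Delta\,(g_1-g)+12\beta\int\omega\Delta .
\]
By (\ref{XDelta}) and (\ref{gap}), the first two terms on the right add up to $\F(A)-\F(A_1)$. Adding $\int\tilde g-1$ from (\ref{mass}) to both sides gives (\ref{identity}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
We check the hypotheses of Lemma \ref{EL}(ii) on each of the three sets. Let $A$ be a maximizer. By (\ref{gap}), the choice $g_1=g+\epsilon\delta$ gives
\begin{equation}\label{second}
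\F(A)-\F(A_1)=\tfrac12\epsilon^2Q(\delta)+O(\epsilon^3).
\end{equation}

\emph{Case 1: $|\alpha|<2$.} We have $|\kappa-\frac14|\le\frac34$. For two densities $f_1,f$ on $\T$, Pinsker's inequality therefore gives
\[
\E(f_1-f)\le\tfrac34\|f_1-f\|_1^2\le\tfrac32D(f_1|f).
\]
Applying this to all rows and columns in Lemma \ref{decouple} yields $|X(g_1-g)|\le\frac12D(g_1|g)$. Hence
\[
\F(A)-\F(A_1)\ge\big(1-|\alpha|/2\big)\,D(g_1|g).
\]
All maximizers have continuous positive densities, so $A$ is the only one. By (\ref{second}), $Q$ is positive.

\emph{Case 2: $(\alpha,\beta)=(3t,-2t)$ with $|t|<\pi^2/6$.} Here $A=\Pi$ is the only maximizer. Inequality (\ref{key}) at $t=\pi^2/6$ and its mirror image give $\F(\Pi)-\F(A_1)\ge(1-6|t|/\pi^2)H(A_1)$. So $Q$ is positive.

\emph{Case 3: $\alpha\beta\ge0$ and $\alpha\ne0$.} Both terms in (\ref{identity}) are nonnegative. If $A_1$ is another maximizer, then $g_1=\tilde g$, which means
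\[
\partial_u\log(G_1/G)=r\,(e^{\theta\Delta}-1).
\]
Put $m(u)=\max_v|\log(G_1/G)|$. Then $m(1)=0$, and $|\Delta(u,v)|\le m(u)$ because $G,G_1\le1$. Thus
\[
m(u)\le C\int_u^1\frac{m(u')}{u'}\,du'
\]
for some constant $C$. Gronwall's lemma gives $m=0$ on $(0,1]$, so $A_1=A$.

Next, expand (\ref{identity}) with $g_1=g+\epsilon\delta$, and let $\Delta$ now denote $\int_0^u\int_0^v\delta$. Comparison with (\ref{second}) shows
\[
Q(\delta)=\int g\Big(\frac\delta g-\frac{\Delta_v}G-\theta\Delta\Big)^2+48\alpha\beta\int\omega\Delta^2\ge0 .
\]
If $Q(\delta)=0$, then $\partial_u(\Delta_v/G)=\theta r\Delta$. The same Gronwall argument with $m(u)=\max_v|\Delta_v/G|$ gives $\delta=0$.
\end{proof}

\subsection{Infinitely many first-order transitions}
We now use the curved part of the boundary of $\Omega$. It is convenient to work with
\[
a=\frac{1-\tau}2,\qquad b=\frac{1-\rho}2 .
\]
Let $O_n$ be the ordinal sum of $n$ equal copies of the countermonotone copula, that is, $n$ decreasing segments arranged along the diagonal. It has $(a,b)=(1/n,1/n^2)$. The line through the points of $O_n$ and $O_{n+1}$ is
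\[
\ell_n(a)=\gamma_na-\frac1{n(n+1)},\qquad\gamma_n=\frac1n+\frac1{n+1}.
\]

After a reflection, the theorem of \citet{SPT} says the following: if $a=nr_1^2+r_2^2$ with $r_1\ge r_2\ge0$ and $nr_1+r_2=1$, then $b\ge nr_1^3+r_2^3$. Substituting $r_1=\frac{n+e}{n(n+1)}$ and $r_2=\frac{1-e}{n+1}$ with $e\in[0,1]$ turns it into
\begin{equation}\label{scallop}
a=\frac1{n+1}+\frac{e^2}{n(n+1)}\quad\Longrightarrow\quad b\ge\ell_n(a)+\frac{n-1}{n^2(n+1)^2}\,e^2(1-e).
\end{equation}
We also need the Durbin--Stuart inequality together with its equality case, which is proved in the Appendix.

\begin{lem}\label{equality}
Every copula fulfils $b\ge a^2$. If $b=a^2>0$, the copula is one of the $O_n$.
\end{lem}

Outside $[\frac1{n+1},\frac1n]$ we have $a^2>\ell_n(a)$. So $b\ge\ell_n(a)$ holds for all copulas and all $n$. For $n\ge2$, equality holds only for $O_n$ and $O_{n+1}$.

\begin{thm}\label{cascade}
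Let $n\ge2$. For $\beta\ge15$ with $\beta/\log\beta\ge20n^4$ there is a number $\alpha_n(\beta)$, depending continuously on $\beta$, with the following properties.
\begin{enumerate}
\item[(i)] $|\alpha_n(\beta)+\gamma_n\beta|\le3n(n+1)\log\beta$. For fixed $\beta$, different admissible $n$ give different values $\alpha_n(\beta)$.
\item[(ii)] At $(\alpha_n(\beta),\beta)$ there are two maximizers whose values of $\tau$ differ by at least $\frac2{3n(n+1)}$. In particular this point is a first-order transition.
\item[(iii)] As $\beta\to\infty$, these two maximizers converge to $O_n$ and $O_{n+1}$. For fixed $\gamma\in(\gamma_n,\gamma_{n-1})$, all maximizers at $(-\gamma\beta,\beta)$ converge to $O_n$.
\end{enumerate}
\end{thm}

Thus a horizontal line at height $\beta\ge15$ crosses at least $(\beta/(20\log\beta))^{1/4}-2$ first-order transitions. The missing case $n=1$ is the mirror image of Theorem \ref{line}: that transition lies exactly on the ray $\alpha=-\gamma_1\beta$, $\beta>\pi^2/3$.

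\begin{proof}
Write $\alpha=-\gamma\beta$ with $\gamma\in[0,2]$, and put $\epsilon=\log\beta/\beta$. The maximizers are the minimizers of
\[
2\beta(b-\gamma a)+H .
\]

\emph{A competitor.} Let $k\le\beta$ be a positive integer, and choose a multiple $L$ of $k$ in $[\beta,2\beta]$. Let $\pi\in\sigma_L$ consist of $k$ decreasing blocks of equal length along the diagonal. Then $A_\pi$ has
\[
a=\frac1k-\frac1{2L},\qquad b=\frac1{k^2}-\frac1{2L^2},\qquad H=\log L .
\]
Since $H\ge0$ and $2+\log(2\beta)\le2\log\beta$, every maximizer fulfils
\begin{equation}\label{near}
b-\gamma a\le\frac1{k^2}-\frac\gamma k+\epsilon .
\end{equation}
For $k\in\{n,n+1\}$ this reads
\begin{equation}\label{star}
b-\ell_n(a)+(\gamma-\gamma_n)\Big(\frac1k-a\Big)\le\epsilon .
\end{equation}

\emph{A forbidden interval.} Let $K$ be the closed middle third of $[\frac1{n+1},\frac1n]$, and suppose that a maximizer has $a\in K$. One of the two values of $k$ makes the last term on the left of (\ref{star}) nonnegative. Hence $b-\ell_n(a)\le\epsilon$. On the other hand, (\ref{scallop}) applies with $e^2\in[\frac13,\frac23]$, where $e^2(1-e)>0.12$. Therefore
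\[
b-\ell_n(a)>0.12\cdot\frac2{9n^3}>\frac1{40n^3}\ge\frac1{20n^4}\ge\epsilon .
\]
This contradiction shows that no maximizer has $a\in K$.

\emph{The jump.} Let $\eta=3n(n+1)\epsilon$. Then
\[
\eta\le\frac{3(n+1)}{20n^3}<\frac1{n(n+2)}=\frac{\gamma_n-\gamma_{n+1}}2 .
\]
So the windows $[\gamma_n-\eta,\gamma_n+\eta]$ lie in $[0,2]$, and they are disjoint for different admissible $n$.

Use $b\ge\ell_n(a)$ in (\ref{star}). At $\gamma=\gamma_n+\eta$, the choice $k=n$ shows that all maximizers have $a$ above $K$. At $\gamma=\gamma_n-\eta$, the choice $k=n+1$ shows that all have $a$ below $K$.

The values of $\gamma$ in the window that admit a maximizer above $K$ form a closed set, and so do those that admit one below $K$. The two sets are nonempty and cover the window, so they intersect. Comparing the objective at two values of $\gamma$ shows that the $a$-values of maximizers are nondecreasing in $\gamma$. Hence the intersection is a single point $\gamma(\beta)$. Limits of maximizers are maximizers, so this point depends continuously on $\beta$. The choice $\alpha_n(\beta)=-\gamma(\beta)\beta$ fulfils (i) and (ii).

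\emph{The limit $\beta\to\infty$.} Here $\epsilon\to0$ and $\gamma(\beta)\to\gamma_n$. By (\ref{star}), every limit of the coexisting maximizers has $b=\ell_n(a)$. It is thus $O_n$ or $O_{n+1}$, according to the side of $K$.

For fixed $\gamma\in(\gamma_n,\gamma_{n-1})$, inequality (\ref{near}) shows that every limit of maximizers has $b-\gamma a\le n^{-2}-\gamma/n$. Together with $b\ge\max\{\ell_n(a),\ell_{n-1}(a)\}$ this forces $(a,b)=(1/n,1/n^2)$, and Lemma \ref{equality} applies.
\end{proof}

\begin{cor}
Let $n$ and $\beta$ be as in Theorem \ref{cascade}, and let $\alpha=\alpha_n(\beta)$. There is $c>0$ such that, for large $N$, every Markov chain on $\sigma_N$ that moves by transpositions and has stationary distribution $P^N_{\alpha,\beta}$ has mixing time at least $e^{cN}$.
\end{cor}
\begin{proof}
The events that $a(A_\pi)$ lies below $K$, and that it lies above $K$, both have probability $e^{-o(N)}$, since each is open and contains a maximizer. The event $a(A_\pi)\in K$ is closed and contains none, so its probability is exponentially small. A transposition changes $a$ by $O(1/N)$ and cannot jump over $K$. The bottleneck bound \citep[Section 7.2]{LP} gives the claim.
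\end{proof}

\section{Conclusions and future work}
The two kinds of boundary of $\Omega$ have different consequences for counting. The straight parts reflect a hidden rotational symmetry. This symmetry survives at finite entropy and makes the rate function computable on more than half of $\Omega$. The curved parts reflect a preference for an integer number of blocks, and they produce an infinite sequence of first-order transitions. Mallows' model thus behaves very differently from both of its one-parameter submodels, but only when the two coefficients are rewarded in opposite directions.

The following statements are not proved here, and we propose them as conjectures.
\begin{enumerate}
\item[\textbf{(C1)}] The maximizer is unique throughout the sector $\alpha>0$, $-\frac23\alpha<\beta<0$. Theorem \ref{unique} covers $\alpha<2$ and a neighbourhood of the $\alpha$-axis.
\item[\textbf{(C2)}] The $n$-th transition curve continues down to $\beta$ of order $n^2$, which is the scale at which the energy and the entropy of one block balance. Theorem \ref{cascade} requires $\beta$ of order $n^4\log n$.
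\item[\textbf{(C3)}] Each point $\pm(1-\frac2n,1-\frac2{n^2})$ with $n\ge3$ is the endpoint of a curve inside $\Omega$ on which $I$ is not analytic.
\end{enumerate}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{period}]
We use the Laplace transform, following the approach of \citet{Rot}. Since $S$ is the area of a sublevel set of the energy and $S'=T$, for $s>0$ we have
\[
\int_0^\infty e^{-sE}T(E)\,dE=\iint_{\mathbb{R}^2}e^{-s(p^2/2+e^w-1-w)}\,dp\,dw=\sqrt{\frac{2\pi}s}\;e^ss^{-s}\,\Gamma(s).
\]
By Binet's formula the right-hand side equals
\[
\frac{2\pi}s\exp\int_0^\infty e^{-sx}B(x)\,dx,\qquad B(x)=\frac1x\Big(\frac12-\frac1x+\frac1{e^x-1}\Big),
\]
where $0<B\le\frac1{12}$ and $B(x)=\frac1{12}+O(x^2)$. Expand the exponential and invert the transform. As $T$ is continuous, we obtain
\[
T(E)=2\pi\Big(1+\sum_{j\ge1}\frac1{j!}\int_0^EB^{*j}(x)\,dx\Big),
\]
where $B^{*j}$ is the $j$-fold convolution on $(0,\infty)$. All assertions follow from this series.
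\end{proof}

\begin{proof}[Proof of Lemma \ref{EL}]
(i) Put $\psi=8\alpha A+12\beta uv$. Let $A_1$ have a density $g_1$ and finite entropy, and put $\delta=g_1-g$. By (\ref{XDelta}) and the symmetry $\int A\,d\mu_{A_1}=\int A_1\,d\mu_A$,
\begin{equation}\label{expand}
\F(A_1)-\F(A)=\int\psi\,\delta+\alpha X(\delta)-H(A_1)+H(A).
\end{equation}
Apply this to $A+\epsilon(A_1-A)$, use the convexity of $H$, and let $\epsilon\downarrow0$. It follows that $A$ minimizes $A_1\mapsto H(A_1)-\int\psi\,d\mu_{A_1}$ on $\kc$.

For bounded $\psi$, the minimizer of this entropic transport problem has a density $\exp(\psi+p(u)+q(v))$ with measurable $p,q$ \citep{Csi,RTh}. The uniform margins give
\begin{equation}\label{schr}
e^{-p(u)}=\int e^{\psi(u,v)+q(v)}\,dv,\qquad e^{-q(v)}=\int e^{\psi(u,v)+p(u)}\,du .
\end{equation}
So $p$ and $q$ have versions with Lipschitz constant at most $8|\alpha|+12|\beta|$. Then $g$ is continuous, so $A$ and $\psi$ are $C^1$, and (\ref{schr}) shows that $p$ and $q$ are $C^1$.

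Finally, $\delta$ has zero margins, so $H(A_1)-H(A)=D(g_1|g)+\int\psi\,\delta$. Together with (\ref{expand}) this gives (\ref{gap}).

(ii) Normalize $\int q=0$, and let $C_0$ be the space of continuous functions on $[0,1]$ with mean zero. For $(B,p,q)\in C([0,1]^2)\times C[0,1]\times C_0$ put $g=\exp(8\alpha B+12\beta uv+p+q)$, and consider the map
\[
(B,p,q)\mapsto\Big(B-\int_0^u\!\!\int_0^vg,\ \ \log\int g\,dv,\ \ \log\int g\,du-\int\Big(\log\int g\,du\Big)dv\Big)
\]
into the same Banach space. It is analytic, jointly with $(\alpha,\beta)$, and by (i) every maximizer gives a zero.

Consider its derivative at the zero given by $A$, in a direction $(\dot B,\dot p,\dot q)$. Up to a compact operator, the derivative is block triangular with identities on the diagonal. It is therefore Fredholm of index zero.

Suppose that $(\dot B,\dot p,\dot q)$ is in its kernel. Then $\delta=g\,(8\alpha\dot B+\dot p+\dot q)$ has zero margins and $\dot B=\int_0^u\int_0^v\delta$. Hence
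\[
\int\frac{\delta^2}g=8\alpha\int\dot B\,\delta=2\alpha X(\delta),
\]
that is, $Q(\delta)=0$. So $\delta=0$, and consequently $\dot B=\dot p=\dot q=0$. The derivative is thus invertible, and the implicit function theorem gives a locally unique analytic branch of zeros.

By (\ref{schr}), the triples belonging to maximizers are uniformly bounded and uniformly Lipschitz when the parameters are bounded. As the parameters tend to $(\alpha,\beta)$, every limit of such triples belongs to a maximizer at $(\alpha,\beta)$, hence to $A$. For nearby parameters all maximizers therefore lie on the branch. Evaluating $\F$ along the branch shows that $F$ is analytic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{equality}]
The argument is Goodman's count of triples \citep{Goo}. Draw three independent points from $\mu_A$, and let $j$ be the number of discordant pairs among them. Then $\mathbb{E}j=3a$. Put
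\[
o(U)=\sgn(U_1-U_2)+\sgn(U_2-U_3)+\sgn(U_3-U_1),
\]
and define $o(V)$ in the same way. We have $o(U)o(V)=(-1)^j$, and expanding the product gives $\mathbb{E}(-1)^j=3\tau-2\rho$. Therefore
\[
b=\tfrac32a-\tfrac12\mathbb{P}(j\text{ odd})=\mathbb{P}(j=2)+\mathbb{P}(j=3).
\]
Let $d(Z)$ be the mass of the set $D_Z$ of points discordant with $Z$. For $Z\sim\mu_A$ we have $\mathbb{E}\,d(Z)=a$ and $\mathbb{E}\,d(Z)^2=\frac13\mathbb{P}(j=2)+\mathbb{P}(j=3)$. Hence
\[
b=a^2+\operatorname{Var}d(Z)+\tfrac23\mathbb{P}(j=2)\ge a^2 .
\]

Suppose that $b=a^2>0$. Then $\mathbb{P}(j=2)=0$, and for almost every $Z$ three things hold: $D_Z$ has mass $a$; almost every pair of points of $D_Z$ is discordant; and almost every pair with exactly one point in $D_Z$ is concordant.

A point outside $D_Z$ cannot have a positive mass of $D_Z$ both to its lower left and to its upper right, since this would create concordant pairs in $D_Z$. So almost every such point lies to the lower left of almost all of $D_Z$, or to its upper right. The margins being uniform, $D_Z$ occupies a square $[s,s+a]^2$ and is distributed uniformly on its decreasing diagonal. The point $Z$ is discordant with $D_Z$, so it lies in this square.

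Two such squares either coincide or have disjoint interiors, and together they carry all the mass. Hence $a=1/n$ for some $n$, and $A=O_n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ansari et al.(2026)]{ARS} Ansari, J., Rockel, M. and Steinma\ss{}l, S. (2026) The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.
\bibitem[Borga et al.(2022)]{BDMW} Borga, J., Das, S., Mukherjee, S. and Winkler, P. (2022) Large deviation principle for random permutations. arXiv:2206.04660.
\bibitem[Borga et al.(2026)]{BFW} Borga, J., F\'eray, V. and Winkler, P. (2026) Permutons. arXiv:2611.12104.
\bibitem[Csisz\'ar(1975)]{Csi} Csisz\'ar, I. (1975) $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 146--158.
\bibitem[Daniels(1950)]{Dan} Daniels, H. E. (1950) Rank correlation and population models. \emph{J. R. Statist. Soc.} B, 12, 171--191.
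\bibitem[Dembo and Zeitouni(1998)]{DZ} Dembo, A. and Zeitouni, O. (1998) \emph{Large Deviations Techniques and Applications}, 2nd edn. Springer.
\bibitem[Durbin and Stuart(1951)]{DS} Durbin, J. and Stuart, A. (1951) Inversions and rank correlation coefficients. \emph{J. R. Statist. Soc.} B, 13, 303--309.
\bibitem[Favard(1933)]{Fav} Favard, J. (1933) Sur les valeurs moyennes. \emph{Bull. Sci. Math.}, 57, 54--64.
\bibitem[Fisher and Lee(1982)]{FL} Fisher, N. I. and Lee, A. J. (1982) Nonparametric measures of angular-angular association. \emph{Biometrika}, 69, 315--321.
\bibitem[Goodman(1959)]{Goo} Goodman, A. W. (1959) On sets of acquaintances and strangers at any party. \emph{Amer. Math. Monthly}, 66, 778--783.
\bibitem[Kenyon et al.(2020)]{KKRW} Kenyon, R., Kr\'al', D., Radin, C. and Winkler, P. (2020) Permutations with fixed pattern densities. \emph{Random Struct. Algorithms}, 56, 220--250.
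\bibitem[Levin and Peres(2017)]{LP} Levin, D. A. and Peres, Y. (2017) \emph{Markov Chains and Mixing Times}, 2nd edn. American Mathematical Society.
\bibitem[Mallows(1957)]{Mal} Mallows, C. L. (1957) Non-null ranking models. I. \emph{Biometrika}, 44, 114--130.
\bibitem[Mukherjee(2016)]{Muk} Mukherjee, S. (2016) Estimation in exponential families on permutations. \emph{Ann. Statist.}, 44, 853--875.
\bibitem[Nelsen(2006)]{Ne} Nelsen, R. B. (2006) \emph{An Introduction to Copulas}, 2nd edn. Springer.
\bibitem[Ricciardi and Tarantello(1998)]{RT} Ricciardi, T. and Tarantello, G. (1998) On a periodic boundary value problem with exponential nonlinearities. \emph{Differential Integral Equations}, 11, 745--753.
\bibitem[Rothe(1985)]{Rot} Rothe, F. (1985) The periods of the Volterra--Lotka system. \emph{J. Reine Angew. Math.}, 355, 129--138.
\bibitem[R\"uschendorf and Thomsen(1993)]{RTh} R\"uschendorf, L. and Thomsen, W. (1993) Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.}, 17, 369--375.
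\bibitem[Schreyer et al.(2017)]{SPT} Schreyer, M., Paulin, R. and Trutschnig, W. (2017) On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{J. R. Statist. Soc.} B, 79, 613--633. arXiv:1502.04620.
\bibitem[Shieh et al.(1994)]{SJF} Shieh, G. S., Johnson, R. A. and Frees, E. W. (1994) Testing independence of bivariate circular data and weighted degenerate $U$-statistics. \emph{Statist. Sinica}, 4, 729--747.
\bibitem[Starr(2009)]{Sta} Starr, S. (2009) Thermodynamic limit for the Mallows model on $S_n$. \emph{J. Math. Phys.}, 50, 095208.
\bibitem[Starr and Walters(2015)]{SW} Starr, S. and Walters, M. (2015) Phase uniqueness for the Mallows measure on permutations. arXiv:1502.03727.
\bibitem[Trashorras(2008)]{Tra} Trashorras, J. (2008) Large deviations for symmetrised empirical measures. \emph{J. Theoret. Probab.}, 21, 397--412.
\bibitem[Waldvogel(1986)]{Wal} Waldvogel, J. (1986) The period in the Lotka--Volterra system is monotonic. \emph{J. Math. Anal. Appl.}, 114, 178--184.
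\bibitem[Yin et al.(2016)]{YRF} Yin, M., Rinaldo, A. and Fadnavis, S. (2016) Asymptotic quantization of exponential random graphs. \emph{Ann. Appl. Probab.}, 26, 3251--3285.
\end{thebibliography}

\end{document}
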